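# The strength of tilted inequalities for lot-sizing with concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear relaxation given by the tilted $(\ell,S)$ inequalities of Lim, Linderoth and Luedtke. The setting is uncapacitated lot-sizing with positive demands, nonnegative setup and holding costs, and nondecreasing concave production costs. We show that the worst-case ratio of the optimal value to the relaxation bound, taken over all horizon lengths, is $\ln\kappa\pm O(\ln\ln\kappa)$ under any one of three conditions: the production costs are nonnegative combinations of at most $\kappa$ common cost curves, the total demand is at most $2^\kappa$ times the smallest demand, or the production costs have elasticity at least $1/\kappa$. Over $n$ periods, the worst-case ratio is asymptotic to $\ln n$ for general demands and to $\ln\ln n$ for unit demands. Without tilting it is at least $n$, even for unit demands. If holding is free and all production costs are multiples of one curve, the worst-case ratio is exactly $e$.

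**Mathematics Subject Classification** 90C11 · 90C26 · 90B05

## 1 Introduction

Global optimization solvers usually relax a concave cost by its secant, which discards the economies of scale that the cost was meant to express. Lim, Linderoth and Luedtke [9] recover part of this information by *tilting* valid inequalities of a fixed-charge set, so that they involve the epigraph variables of the concave costs. The resulting cuts need no further variables, and for lot-sizing they are easy to separate. On the uncapacitated instances in [9], tilting reduced the average initial optimality gaps from over 20% to under 5%. We ask what these cuts guarantee, and which features of an instance determine the guarantee.

Let $[n]=\{1,\dots,n\}$. A *cost curve* is a continuous, nondecreasing, concave function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$. Each period $i\in[n]$ has a demand $d_i>0$, a holding cost $h_i\ge0$, a setup cost $p_i\ge0$ and a cost curve $f_i$. We write $D_{i\ell}=\sum_{j=i}^{\ell}d_j$, $u_i=D_{in}$ and $d_{\min}=\min_i d_i$. With $y_0=0$, the problem is

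$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_{i\in[n]}(h_iy_i+p_iz_i+t_i)\\
\text{s.t. }\ &x_i+y_{i-1}-y_i=d_i,\quad y_i\ge0, &&i\in[n],\\
&0\le x_i\le u_iz_i,\quad z_i\in\{0,1\},\quad t_i\ge f_i(x_i), &&i\in[n].
\end{aligned}\tag{1}
$$

The *tilted relaxation* allows $z_i\in[0,1]$, replaces $t_i\ge f_i(x_i)$ by the secant inequality $t_i\ge x_if_i(u_i)/u_i$, and adds all tilted $(\ell,S)$ inequalities. We denote its value by $\mathrm{LP}$. In the spirit of Goemans [8], the *gap* of a class of instances is the least $\Gamma$ such that $\mathrm{OPT}\le\Gamma\cdot\mathrm{LP}$ throughout the class. We obtain the following gaps.

| Class of instances of (1) | Gap |
|---|---|
| All $f_i$ are nonnegative combinations of at most $\kappa$ common cost curves | $\ln\kappa\pm O(\ln\ln\kappa)$ |
| $D_{1n}\le2^\kappa d_{\min}$ | $\ln\kappa\pm O(\ln\ln\kappa)$ |
| All $f_i(x)/x^{1/\kappa}$ are nondecreasing | $\ln\kappa\pm O(\ln\ln\kappa)$ |
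| $n$ periods | $\ln n\pm O(\ln\ln n)$ |
| $n$ periods with unit demands | $\ln\ln n\pm O(\ln\ln\ln n)$ |
| $h=0$, and all $f_i$ are multiples of one cost curve | $e$ |

The first three rows do not depend on the horizon. For example, a fixed set of incremental discount thresholds gives a bounded gap, however the prices and demands vary over time.

When the $f_i$ are linear, the $(\ell,S)$ inequalities are exact by a theorem of Barany, Van Roy and Wolsey [1]. For concave costs, (1) can be solved by dynamic programming [14,15]. Magnanti and Stratila obtain approximate and exact reformulations by introducing new variables for tangents of the cost curves [10,11]. Our concern is the strength of cuts in the original variables, since these can be added directly to a larger model that contains (1). Dey and Kocuk [5] give approximation guarantees for conic relaxations of separable power functions over a simplex. We know of no earlier worst-case analysis of tilted inequalities.

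In Sect. 2 we examine tilting on one arc. In Sect. 3 we combine this with a known rounding argument to show that tilted flow covers have gap 2 for a single demand node. Section 4 proves the main upper bound for lot-sizing, and Sect. 5 gives matching instances. Section 6 establishes the constant $e$, and Sect. 7 lists some open questions.

## 2 Motivation: tilting on a single arc

*Example:* Let $n\ge2$, $d_i=1$, $h=p=0$, $f_1(x)=\min\{x,1\}$, and $f_i=0$ for $i>1$. Then $\mathrm{OPT}=1$. The plan $x_i=z_i=1$ with $t=(1/n,0,\dots,0)$ satisfies the secant inequalities and every inequality valid for the mixed-integer linear constraints. Without tilting, the gap is therefore at least $n$.

Consider one arc with capacity $u$ and cost curve $f$, and let $0<D\le u$. Call $D$ *tiltable* if $f(D)>Df(u)/u$. In that case the procedure of [9] may replace a term $x-Dz$ by the linear form in $(x,t)$ that agrees with $(x-D)^+$ at $(0,0)$, $(D,f(D))$ and $(u,f(u))$. This form is

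$$
\rho\Big(x-\frac{Dt}{f(D)}\Big),\qquad \rho=\frac{u-D}{u-Df(u)/f(D)}.\tag{2}
$$

Since $f(u)\ge f(D)$, we have $\rho\ge1$. For a given point $(x,z,t)$, define

$$
\psi(D)=\min\Big\{x,\ Dz,\ x-\rho\Big(x-\frac{Dt}{f(D)}\Big)\Big\},\tag{3}
$$

omitting the third entry if $D$ is not tiltable. This is the amount with which the relaxation credits the arc toward a demand of size $D$.

**Lemma 1** *Let $0\le x\le uz$ and $\tau:=t-xf(u)/u\ge0$. Then $\psi(D)\ge0$ and $f(D)\psi(D)\le Dt$. If $f(D)>0$, then also*

$$\psi(D)\ge\min\{x,\ Dz,\ D\tau/f(D)\}.$$

*Proof* If $D$ is not tiltable, concavity gives $f(D)/D=f(u)/u$. Then $f(D)\psi(D)\le f(D)x\le Dt$, and the other claims are immediate. Otherwise let $\Lambda$ be the third entry in (3). Substitution gives

$$
\frac{Dt}{f(D)}=\Big(1-\frac1\rho\Big)x+\frac1\rho\Lambda,\qquad \Lambda=\frac{Dx}{u}+\rho\frac{D\tau}{f(D)}.
$$

As $\rho\ge1$, the first identity proves the upper bound and the second proves the lower bounds. □

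From now on $\psi_i$ denotes (3) for arc or period $i$. Put $T_i=p_iz_i+t_i$, and let $C_i(0)=0$ and $C_i(x)=p_i+f_i(x)$ for $x>0$. The function $C_i$ is concave and nondecreasing, and $C_i(x)/x$ is nonincreasing. Lemma 1 and $\psi_i(D)\le Dz_i$ give

$$
C_i(D)\,\psi_i(D)\le D\,T_i.\tag{4}
$$

## 3 Application to the single node flow set

Suppose that $n$ arcs with arbitrary capacities $u_i>0$ supply one demand $d$, where $0<d\le\sum_iu_i$. We minimize $\sum_i(p_iz_i+t_i)$ subject to $\sum_ix_i\ge d$, $0\le x_i\le u_iz_i$, $z_i\in\{0,1\}$ and $t_i\ge f_i(x_i)$. This is the concave single node flow set of [9] with $N^+=\emptyset$ and right-hand side $-d$. Its tilted flow cover inequalities [9, Theorem 6] amount to

$$
\sum_{i\notin A}\psi_i(\min\{u_i,\mu\})\ge\mu\qquad\text{whenever }\mu:=d-\sum_{i\in A}u_i>0.\tag{5}
$$

Flow covers are known to have gap 2 for linear $f_i$ [2]. Fielbaum, Morales and Verschae [7] obtain gap 2 for arbitrary nondecreasing costs, using one variable per unit of capacity. By (4), the rounding argument of Carr et al. [3], in the simplified form of [6], also works in the original variables.

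**Proposition 1** *For nonnegative setup costs and arbitrary cost curves, the secant relaxation with (5) has gap 2.*

*Proof* Given a point of the relaxation, saturate the arcs in $A=\{i:x_i\ge u_i/2\}$. Each of them costs $C_i(u_i)\le2T_i$. Suppose that a demand $\mu>0$ remains. For $i\notin A$, put $b_i=\min\{u_i,\mu\}$ and $\omega_i=\psi_i(b_i)/b_i$. Then $\omega_iC_i(b_i)\le T_i$ and $\sum_{i\notin A}b_i\omega_i\ge\mu$.

If some $\omega_i\ge1/2$, then $b_i=\mu$, because $b_i=u_i$ would imply $\omega_i\le x_i/u_i<1/2$. This arc supplies the remainder at cost at most $2T_i$.

Otherwise, send $b_i$ on arcs in nondecreasing order of $C_i(b_i)/b_i$ until the total reaches $\mu$. The total is below $2\mu$, and no fractional selection with at least this total is cheaper. The vector $2\omega$ is such a selection, so the cost is at most $2\sum_{i\notin A}T_i$.

For tightness, use the standard example [3] with $f_i=0$, $p_i=1$, $u_i=n-1$ and $d=n$. Its optimal value is 2, while $x_i=1$, $z_i=1/(n-1)$, $t_i=0$ satisfies (5). □

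This argument evaluates each $\psi_i$ at only one value of $D$. In lot-sizing, the same $T_i$ earns credit in (4) for many values of $D$ at once. The next section measures the resulting loss.

## 4 Application to lot-sizing

Let $\ell\in[n]$ and $F\subseteq S\subseteq[\ell]$, with $D_{i\ell}$ tiltable for each $i\in F$. With $\rho_{i\ell}$ as in (2), the tilted $(\ell,S)$ inequality [9, Theorem 7] is

$$
\sum_{i\in S\setminus F}(x_i-D_{i\ell}z_i)+\sum_{i\in F}\rho_{i\ell}\Big(x_i-\frac{D_{i\ell}t_i}{f_i(D_{i\ell})}\Big)\le y_\ell .
$$

Since $y_\ell=\sum_{i\le\ell}x_i-D_{1\ell}$, the whole family is equivalent to

$$
\sum_{i=1}^{\ell}\psi_i(D_{i\ell})\ge D_{1\ell},\qquad \ell\in[n].\tag{6}
$$

Using $\psi_i\le x_i$ for $i<s$, we obtain

$$
y_{s-1}+\sum_{i=s}^{\ell}\psi_i(D_{i\ell})\ge D_{s\ell},\qquad 1\le s\le\ell\le n.\tag{7}
$$

We will bound $\mathrm{LP}$ from below by a nonnegative combination of the inequalities (7).

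### 4.1 A chain of intervals

The starting weights come from the classical dynamic program [14]. Reading dual values from this program is standard; see [13] for linear costs, and [11] for a dual solution with concave costs. We need a form in which both endpoints of the intervals are monotone.

**Lemma 2** *There are intervals $I_a=\{s_a,\dots,\ell_a\}$ and weights $\pi_a>0$, $a\in[N]$, with $s_1\le\dots\le s_N$ and $\ell_1\le\dots\le\ell_N$, such that:*

*(i) $\sum_a\pi_aD_{s_a\ell_a}\ge\mathrm{OPT}$;*

*(ii) $\sum_{a:\,s_a=k+1}\pi_a\le h_k$ for $k\in[n-1]$;*

*(iii) for all $i\in[n]$ and $\xi>0$,*

$$\sum_{a:\ i\in I_a,\ D_{i\ell_a}\le\xi}\pi_aD_{i\ell_a}\le C_i(\xi).$$

*Proof* Let $H_i=\sum_{k\ge i}h_k$, so that $\sum_kh_ky_k=\sum_iH_i(x_i-d_i)$. Set $V_0=0$ and

$$
V_j=\min_{i\le j}\{V_{i-1}+C_i(D_{ij})+H_iD_{ij}\},\qquad v_j=\frac{V_j-V_{j-1}}{d_j}.
$$

Tracing back the minimizers gives a feasible plan. Hence $\mathrm{OPT}\le\sum_jd_j(v_j-H_j)$.

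Fix $j$ and a minimizer $i$, and consider the concave function $\phi(\xi)=V_{i-1}+C_i(\xi)+H_i\xi$. We have $V_j=\phi(D_{ij})$ and $V_{j-1}\le\phi(D_{i,j-1})$, where $D_{i,i-1}=0$. Thus

$$
v_j\ge\frac{\phi(D_{ij})-\phi(D_{i,j-1})}{d_j}\ge H_i\ge H_j.
$$

If $j<n$, then $V_{j+1}\le\phi(D_{i,j+1})$, and concavity shows that the displayed quotient is also at least $v_{j+1}$. So $v$, like $H$, is nonincreasing.

For real $\theta$, let $I(\theta)=\{j:H_j\le\theta<v_j\}$. When nonempty, this is an interval, and both of its endpoints are nonincreasing in $\theta$. List the distinct nonempty intervals in order of decreasing $\theta$, and let $\pi_a$ be the length of $\{\theta:I(\theta)=I_a\}$.

Then $\sum_a\pi_aD_{s_a\ell_a}=\sum_jd_j(v_j-H_j)$, which proves (i). If $I(\theta)$ starts at $k+1$, then $H_{k+1}\le\theta<H_k$, which proves (ii).

If the sum in (iii) is nonempty, let $r\ge i$ be the last period with $D_{ir}\le\xi$ and $v_r>H_i$. Every interval in the sum ends by period $r$. For $i\le j\le r$, the intervals containing both $i$ and $j$ have total weight $v_j-H_i$. The sum is therefore at most

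$$
\sum_{j=i}^rd_j(v_j-H_i)=V_r-V_{i-1}-H_iD_{ir}\le C_i(D_{ir})\le C_i(\xi).\qquad\square
$$

### 4.2 Thinning the chain

If we add the inequalities (7) with the weights $\pi_a$ and apply (4), then $T_i$ receives the coefficient $\sum_{a:\,i\in I_a}\pi_aD_{i\ell_a}/C_i(D_{i\ell_a})$. By Lemma 2(iii), each range over which $C_i$ doubles contributes a bounded amount, but there may be many such ranges. We will delete a small part of the chain so that few ranges matter, for all periods simultaneously.

Let $\Omega=[d_{\min},D_{1n}]$. A *band* is a nonempty subinterval of $\Omega$. The *depth* of a finite family of bands is the largest number of its members that share a point. For $R\ge1$, the family *$R$-separates* a function $C$ if, whenever $\xi_0<\xi_1\le\xi_2$ in $\Omega$ satisfy

$$
0<4C(\xi_0)\le C(\xi_1),\qquad C(\xi_2)\le R\,C(\xi_1),\tag{8}
$$

some band contains $\xi_1$ and $\xi_2$ but not $\xi_0$.

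**Proposition 2** *Let $\varepsilon,\delta\in(0,1)$, $Q=1+1/\delta$ and $R=2Q^2/\varepsilon$. If one family of bands of depth at most $\Delta$ $R$-separates every $C_i$, then*

$$
(1-\varepsilon)(1-\delta\Delta)\,\mathrm{OPT}\le\Big(2+\ln\frac{4Q}{\varepsilon^2}\Big)\mathrm{LP}.
$$

*Proof* We may assume $\delta\Delta<1$. Take the chain of Lemma 2. Call $L_a=D_{s_a\ell_a}\in\Omega$ the *length* and $m_a=\pi_aL_a$ the *mass* of index $a$.

*Step 1: trimming.* Let $\ell'_a$ be the last $i\in I_a$ with $D_{i\ell_a}\ge\varepsilon L_a$. Then $D_{s_a\ell'_a}\ge(1-\varepsilon)L_a$. Put $J_i=\{a:s_a\le i\le\ell'_a\}$.

The indices $a$ with $i\in I_a$ are consecutive. Along them, the ratio

$$
\frac{D_{i\ell_a}}{L_a}=\frac{D_{i\ell_a}}{D_{s_a,i-1}+D_{i\ell_a}}
$$

is nondecreasing. Hence $J_i$ is also a set of consecutive indices.

*Step 2: discarding.* Fix a band $B$. An index is *short* for $B$ if its length is smaller than every point of $B$, and *inside* $B$ if its length belongs to $B$. The band discards a short index $a$ if, for some $b\ge a$, the short mass in $\{a,\dots,b\}$ is less than $\delta$ times the inside mass in $\{a,\dots,b\}$.

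Choose the first index that $B$ discards, together with a corresponding $b$. Then choose the first such index after $b$, and continue. The resulting ranges are disjoint and cover everything that $B$ discards. So $B$ discards at most $\delta$ times the total mass inside $B$.

Call an index *retained* if no band discards it. Summing over the bands and using Lemma 2(i), we see that the retained mass is at least $(1-\delta\Delta)\mathrm{OPT}$.

*Step 3: growth of mass.* Fix a period $i$ for which $J_i$ contains a retained index, and let $a_0$ be the first one. Write

$$
J=\{a\in J_i:a\ge a_0\},\qquad C=C_i,\qquad E_a=D_{i\ell_a},\qquad c=C(L_{a_0}).
$$

On $J$, the numbers $E_a$ are nondecreasing and satisfy $\varepsilon L_a\le E_a\le L_a$. Lemma 2(iii) gives $C(E_{a_0})>0$, so $C$ is positive on $(0,\infty)$.

For $r\ge0$, let $J^r=\{a\in J:C(L_a)\le4R^rc\}$, and let $M_r$ be the mass of $J^r$. We claim that

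$$
M_r\le4Q^rc/\varepsilon.\tag{9}
$$

For $r=0$, apply Lemma 2(iii) with $\xi=\max_{a\in J^0}L_a$, and use $m_a\le\pi_aE_a/\varepsilon$.

For the induction step, we may suppose that $J^{r+1}\setminus J^r$ is nonempty. Let $\xi_1$ and $\xi_2$ be its smallest and largest lengths, and put $\xi_0=L_{a_0}$. These numbers satisfy (8), so some band $B$ contains $\xi_1$ and $\xi_2$ but not $\xi_0$. Every index in $J^{r+1}\setminus J^r$ is inside $B$. Every short index in $J$ has length below $\xi_1$, and so belongs to $J^r$.

Now $a_0$ is short for $B$ and was retained, and $J$ is a consecutive range starting at $a_0$. It follows that $M_r\ge\delta(M_{r+1}-M_r)$. Thus $M_{r+1}\le QM_r$, proving (9).

*Step 4: the coefficient of $T_i$.* We show that

$$
\sum_{a\in J}\frac{\pi_aE_a}{C(E_a)}\le2+\ln\frac{4Q}{\varepsilon^2}.\tag{10}
$$

For $a\in J^1$, let $P_a=\sum_{b\in J^1,\,b\le a}\pi_bE_b$, so that $P_a\le M_1\le4Qc/\varepsilon$. Lemma 2(iii) gives $C(E_a)\ge P_a$. We also have $C(E_a)\ge C(\varepsilon L_{a_0})\ge\varepsilon c$. The indices in $J^1$ therefore contribute at most

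$$
\int_0^{4Qc/\varepsilon}\frac{dP}{\max\{P,\varepsilon c\}}=1+\ln\frac{4Q}{\varepsilon^2}.
$$

For $r\ge1$, the inequality $E_a/C(E_a)\le L_a/C(L_a)$ shows that $J^{r+1}\setminus J^r$ contributes at most

$$
\frac{M_{r+1}}{4R^rc}\le\frac{Q^{r+1}}{\varepsilon R^r}\le2^{-r}.
$$

Adding these bounds gives (10).

*Step 5: summation.* Take any point of the tilted relaxation. For each retained $a$, multiply (7) for $(s_a,\ell'_a)$ by $\pi_a$, and add the results. The right-hand side is at least $(1-\varepsilon)(1-\delta\Delta)\mathrm{OPT}$.

On the left, the inventory terms total at most $\sum_kh_ky_k$, by Lemma 2(ii). For $a\in J_i$, inequality (4) and the monotonicity of $\xi/C_i(\xi)$ give

$$\psi_i(D_{i\ell'_a})\le T_i\,\frac{D_{i\ell_a}}{C_i(D_{i\ell_a})}.$$

By (10), the terms of period $i$ total at most $(2+\ln(4Q/\varepsilon^2))T_i$. Since the objective value of the point is $\sum_kh_ky_k+\sum_iT_i$, the result follows. □

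### 4.3 Bounding the gap

For a real number $\kappa\ge1$, consider three conditions on an instance.

- **(A)** There are cost curves $g_1,\dots,g_K$, with $K\le\kappa$, such that each $f_i$ is a nonnegative combination of them.
- **(B)** $D_{1n}\le2^\kappa d_{\min}$.
- **(C)** Each $f_i(x)/x^{1/\kappa}$ is nondecreasing on $(0,\infty)$.

For a positive differentiable curve, (C) says that the elasticity $xf_i'(x)/f_i(x)$ is at least $1/\kappa$. None of the conditions restricts the setup or holding costs.

**Lemma 3** *If (A), (B) or (C) holds, then for each $R\ge1$ some family of bands of depth at most $\kappa\log_2(8R)$ $R$-separates every $C_i$.*

*Proof* Let $\xi_0,\xi_1,\xi_2$ satisfy (8) for $C=C_i$. Since $C(\xi)/\xi$ is nonincreasing, $\xi_1\ge4\xi_0$.

Under (A), take the nonempty sets among

$$
\{\xi\in\Omega:\ 2^j\le g_k(\xi)<2^{j+2}R\},\qquad k\in[K],\ j\in\mathbb Z.
$$

Their depth is at most $K\lceil\log_2(4R)\rceil$. On $\Omega$, write $C$ as a sum of terms $\varphi$, namely the constant $p_i$ and multiples of the $g_k$. The terms with $\varphi(\xi_1)\le2\varphi(\xi_0)$ account for at most half of $C(\xi_1)$. The terms with $\varphi(\xi_2)>2R\varphi(\xi_1)$ account for strictly less than half. Some term is of neither kind, so for some $k$,

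$$
2g_k(\xi_0)<g_k(\xi_1),\qquad g_k(\xi_2)\le2Rg_k(\xi_1).
$$

The band with $2^j\le g_k(\xi_1)<2^{j+1}$ has the required property.

Under (B), take the nonempty sets among $[2^jd_{\min},D_{1n}]$ for integers $1\le j\le\kappa$. One of their left endpoints lies in $(\xi_0,\xi_1]$.

Under (C), take the nonempty sets among $\Omega\cap[2^j,2^{j+1}(2R)^\kappa)$, $j\in\mathbb Z$. Their depth is at most $2+\kappa\log_2(2R)\le\kappa\log_2(8R)$. Since $p_i\le C(\xi_1)/4$, we have $0<f_i(\xi_2)\le2Rf_i(\xi_1)$. Condition (C) then gives $\xi_2\le(2R)^\kappa\xi_1$. The band with $2^j\le\xi_1<2^{j+1}$ has the required property. □

**Theorem 1** *If an instance of (1) satisfies at least one of (A), (B) and (C), then*

$$
\mathrm{OPT}\le\big(\ln\kappa+4\ln(\ln\kappa+6)+12\big)\,\mathrm{LP}.
$$

*Proof* Put $w=\ln\kappa+6$. Apply Proposition 2 and Lemma 3 with $\varepsilon=1/w$ and $\delta=1/(4\kappa w^2)$. Then $Q\le5\kappa w^2$ and $8R\le400\kappa^2w^5$. Since $w\ge6$,

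$$
\ln(8R)\le2w-6+5\ln w\le4w\ln2,
$$

so $\delta\Delta\le1/w$. Moreover, $2+\ln(4Q/\varepsilon^2)\le w-1+4\ln w\le7w/3$ and $(1-1/w)^{-2}\le1+3/w$. Hence $\mathrm{OPT}\le(w+6+4\ln w)\mathrm{LP}$, as claimed. □

*Example:* Suppose that the $f_i$ are piecewise linear, with breakpoints among $K-1$ common thresholds $b_k$. They are nonnegative combinations of $x$ and the curves $\min\{x,b_k\}$, so (A) holds with $\kappa=K$. Costs $c_ix^{\eta_i}$ with $c_i\ge0$ and $1/2\le\eta_i\le1$ satisfy (C) with $\kappa=2$, even when all exponents differ.

## 5 Worst-case instances

Our lower bounds use a common layout. Let $0=A_0<A_1<\dots<A_K$, where $A_1,\dots,A_K$ occur among the cumulative demands $D_{1\ell}$. The total demand is $W\ge2KA_K$, and $h=0$.

For $k\in[K+1]$, *source $k$* is the period $i$ with $D_{1,i-1}=A_{k-1}$. Sources have no setup cost. Source $k\le K$ has a nonzero cost curve $\hat f_k$, and source $K+1$ produces at no cost. Any other period has cost curve zero and setup cost $K$.

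**Lemma 4** *Put $\sigma_k=2A_K\hat f_k(W)/W$. Suppose that numbers $\tau_k\ge\sigma_k$, $k\in[K]$, satisfy*

$$
\sum_{k:\,A_{k-1}<b}(b-A_{k-1})\min\Big\{1,\frac{\tau_k}{\hat f_k(b)}\Big\}\ge b\tag{11}
$$

*for every cumulative demand $b=D_{1\ell}\le A_K$. Then $\mathrm{LP}\le\sum_k(\tau_k+\sigma_k)$.*

*Proof* At source $k\le K$, set $(x,z,t)=(A_K,1,\tau_k+\sigma_k)$. At source $K+1$, set $(x,z,t)=(X,1,0)$, where $X=W-KA_K$. Set $(x,z,t)=0$ elsewhere, and let the balance equations determine $y$. In particular, $y_n=0$.

Every source has capacity at least $W-A_K\ge W/2$, so the variable bounds hold and the secant value at source $k\le K$ is at most $\sigma_k$. By Lemma 1, the function $\psi$ of this source satisfies

$$
\psi(D)\ge\min\{A_K,\ D,\ D\tau_k/\hat f_k(D)\}.
$$

This lower bound is nondecreasing in $D$, and it equals $A_K$ for $D\ge W/2$.

We check (6) for $b=D_{1\ell}$. If $b\le A_K$, it follows from (11). If $A_K<b\le A_K+X$, the first $K$ sources contribute at least $A_K$ by monotonicity, and the last source contributes $b-A_K$. If $b>A_K+X$, every source contributes its entire production, because $X\ge W/2$. The total is then $W\ge b$. Finally, (6) implies $y\ge0$. □

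**Theorem 2** *For every sufficiently large $\kappa$, there is an instance with unit demands that satisfies (A), (B) and (C) simultaneously and has*

$$
\mathrm{OPT}/\mathrm{LP}\ge\ln\kappa-O(\ln\ln\kappa).
$$

*Proof* Let $K$ be large. Use the layout with $A_j=K^j$ for $j\in[K]$ and any $W\ge K^{K+3}$. Define

$$
\eta=\frac1{\ln K\,\ln W},\qquad g_j(x)=\min\Big\{\frac{x}{A_j},\Big(\frac{x}{A_j}\Big)^{\eta}\Big\},\qquad \hat f_k=\sum_{j=k}^Kg_j.
$$

With $\beta=W^\eta=e^{1/\ln K}$, we have

$$
\min\{x/A_j,1\}\le g_j(x)\le\beta\min\{x/A_j,1\}\qquad\text{for }0\le x\le W.
$$

A plan that produces outside the sources costs at least $K$. In any other plan, the amounts $\hat x_k$ produced at the sources satisfy $\sum_{k\le j}\hat x_k\ge A_j$. Hence $\sum_{k\le j}g_j(\hat x_k)\ge1$ for each $j\in[K]$. Summing over $j$ shows that $\mathrm{OPT}\ge K$.

For the relaxation, put $j_0=\lceil K/\ln^2K\rceil$ and

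$$
\tau_1=\beta(j_0+1),\qquad \tau_2=\dots=\tau_K=\tau:=\frac{\beta}{(1-1/K)(\ln j_0-2)}.
$$

For large $K$, we have $\sigma_k\le2\beta/K^2\le\tau\le1$. If $k\le j$ and $b\le A_j$, then $\hat f_k(b)\le\beta(j-k+2)$.

For $b\le A_{j_0}$, source 1 alone therefore gives (11). Now let $A_{j-1}<b\le A_j$ with $j>j_0$. Each source $2\le k\le j-1$ has $b-A_{k-1}\ge(1-1/K)b$. Together these sources contribute at least

$$
\Big(1-\frac1K\Big)b\,\frac{\tau}{\beta}\sum_{r=3}^{j}\frac1r\ge b.
$$

Lemma 4 yields

$$
\mathrm{LP}\le\beta(j_0+1)+K\tau+\frac{2\beta}K=\frac{K}{\ln K}\Big(1+O\Big(\frac{\ln\ln K}{\ln K}\Big)\Big).
$$

Consequently, for every choice of demands that fits this layout,

$$
\mathrm{OPT}/\mathrm{LP}\ge\ln K-O(\ln\ln K).\tag{12}
$$

Finally, take unit demands, $W=K^{K+3}$ and $K=\lfloor\kappa/\ln^3\kappa\rfloor$. For large $\kappa$, each of $K$, $\log_2W$ and $1/\eta$ is at most $\kappa$. As every $g_j(x)/x^\eta$ is nondecreasing, all three conditions hold. Since $\ln K=\ln\kappa-O(\ln\ln\kappa)$, the result follows from (12). □

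**Corollary 1** *The gap of $n$-period instances of (1) is $\ln n\pm O(\ln\ln n)$. For $n$-period instances with unit demands, it is $\ln\ln n\pm O(\ln\ln\ln n)$.*

*Proof* Every instance satisfies (A) with $\kappa=n$, and unit demands satisfy (B) with $\kappa=\log_2n$. Theorem 1 gives both upper bounds.

For the first lower bound, use (12) with $K=n-1$ and make every period a source. For the second, use (12) with unit demands, $W=n$, and the largest $K$ such that $K^{K+3}\le n$. □

## 6 A single cost curve without holding costs

When all production costs are multiples of one curve, Theorem 1 gives a gap below 20. If holding is free, we can determine the gap exactly. The averaging over scales in the proof is the one behind the randomized doubling strategy for online bidding; see [4].

**Theorem 3** *The class of instances with $h=0$ and $f_i=c_ig$, for some cost curve $g$ and numbers $c_i\ge0$, has gap $e$. This value is approached by instances without setup costs in which $g$ is a power function.*

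*Proof* We first prove the upper bound. We may assume $g\ne0$, since otherwise we can take $g(x)=x$ and $c=0$. Put $G_\ell=g(D_{1\ell})>0$, $V_0=0$ and

$$
V_\ell=\min_{i\le\ell}\{V_{i-1}+p_i+c_iG_\ell\}.
$$

The sequence $V$ is nondecreasing. The recursion charges each lot at least its true cost, so $\mathrm{OPT}\le V_n$. For $m\ge0$ and $\ell\in[n]$, define

$$
\gamma(m)=\max_{r\in[n]}\frac{(V_r-m)^+}{G_r},\qquad \lambda_\ell=G_\ell\big(\gamma(V_{\ell-1})-\gamma(V_\ell)\big).
$$

The function $\gamma$ is piecewise linear and nonincreasing, and it vanishes from $V_n$ on. On $(V_{\ell-1},V_\ell)$, only indices $r\ge\ell$ can attain the maximum, so $G_\ell|\gamma'|\le1$ there. The recursion also gives $\gamma(V_{i-1}+p_i)\le c_i$.

Take an optimal point of the relaxation and set $\omega_{i\ell}=\psi_i(D_{i\ell})/D_{1\ell}$. By (6), Lemma 1 and concavity of $g$,

$$
\sum_{i\le\ell}\omega_{i\ell}\ge1,\qquad 0\le\omega_{i\ell}\le z_i,\qquad c_iG_\ell\,\omega_{i\ell}\le t_i.
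$$

For fixed $i$, write

$$
\sum_{\ell\ge i}\lambda_\ell\omega_{i\ell}=\sum_{\ell\ge i}\int_{V_{\ell-1}}^{V_\ell}\omega_{i\ell}G_\ell|\gamma'(m)|\,dm.
$$

The range $m\le V_{i-1}+p_i$ contributes at most $p_iz_i$. The remaining range contributes zero if $c_i=0$, and at most $(t_i/c_i)\gamma(V_{i-1}+p_i)\le t_i$ otherwise. Summing over $i$ gives $\sum_\ell\lambda_\ell\le\mathrm{LP}$.

Let $P(\theta)=\sum_{\ell:\,G_\ell\le\theta}(V_\ell-V_{\ell-1})$. This equals $V_\ell$ for the last $\ell$ with $G_\ell\le\theta$, and zero if there is none. Telescoping and the definition of $\gamma$ give

$$
\begin{aligned}
\sum_\ell\lambda_\ell=\int_0^\infty\gamma(P(\theta))\,d\theta
&\ge\int_0^\infty\frac{P(e\theta)-P(\theta)}{e\theta}\,d\theta\\
&=\frac1e\sum_\ell(V_\ell-V_{\ell-1})\int_{G_\ell/e}^{G_\ell}\frac{d\theta}{\theta}=\frac{V_n}{e}.
\end{aligned}
$$

Thus $\mathrm{OPT}\le e\cdot\mathrm{LP}$.

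For the lower bound, fix $1<q<2\le\nu$ and put $\eta=\ln q/\ln\nu$. Use the layout of Sect. 5 with $n=K+1$, $A_k=\nu^k$ and $\hat f_k(x)=q^{-k}x^\eta$ for $k\in[K]$. Every period is a source, and $\hat f_k(A_j)=q^{j-k}$.

Take $\tau_1=1$ and $\tau_k=(1-1/q)/(1-1/\nu)\le1$ for $k\ge2$. At $b=A_j$, the left side of (11) is at least

$$
A_j\Big(q^{1-j}+(1-1/q)\sum_{k=2}^jq^{k-j}\Big)=A_j.
$$

Since $\sigma_k\to0$ as $W\to\infty$, Lemma 4 shows that for large $W$,

$$
\mathrm{LP}\le2+K\,\frac{1-1/q}{1-1/\nu}.
$$

With nondecreasing concave costs, some optimal plan partitions the periods into intervals, each supplied entirely by its first period [15]. If such an interval meets $[K]$ in $\{k,\dots,r\}$, its cost is at least

$$
\hat f_k(A_r-A_{k-1})\ge\Big(1-\frac1\nu\Big)q^{r-k}\ge\Big(1-\frac1\nu\Big)\frac{e\ln q}{q}(r-k+1),
$$

where the last step uses $e^s\ge es$. Hence $\mathrm{OPT}\ge(1-1/\nu)Ke\ln q/q$. Letting $K\to\infty$ shows that the gap is at least $(1-1/\nu)^2e\ln q/(q-1)$. This tends to $e$ as $\nu\to\infty$ and $q\to1$. □

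The exponents in these instances tend to zero, so the curves $x^\eta$ converge pointwise to a fixed charge. For fixed charges modeled by the indicator variables, the relaxation is exact [1].

## 7 Conclusion

For uncapacitated lot-sizing with nondecreasing concave costs, a long horizon alone does not weaken the tilted $(\ell,S)$ inequalities. A large gap requires many different cost curves, a total demand far above the smallest demand, and curves of small elasticity, all in the same instance. We determined the dependence on each of these quantities, including the leading constant.

Two quantitative questions remain open. For a single cost curve with holding costs, we know only that the gap lies between $e$ and 20. Theorems 1 and 2 also leave the second-order term undetermined. Beyond this, our analysis does not cover capacitated lot-sizing, where a natural candidate would combine the tilted flow covers of Sect. 3 with the inequalities of Sect. 4.
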